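# The Exact Speedup of Evolutionary Gradient Descent for Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary gradient descent (EGD) mutates a solution, improves it by gradient steps, and keeps the result if it beats its parent. Its known complexity, $\tilde O(\epsilon^{-2})$, has the same exponent as gradient descent (GD) alone and as mutation with selection alone. In this paper, we show that the combination can be polynomially faster than both, and determine by how much. In fixed dimension $d$, EGD with random mutation strengths and descent lengths finds an $\epsilon$-first-order stationary point in $\tilde O(\epsilon^{-2+\theta_d/2})$ expected iterations, where

$$\theta_d=\frac{9}{6d+2-2(-1/2)^d}.$$

We prove a matching lower bound for every population size and every parameter control rule, provided that mutations have length $O(\sqrt\epsilon)$ and surviving offspring are no worse than their parents. For second-order stationary points, the same algorithm beats $\epsilon^{-2}$ in every fixed dimension, and its exponent is optimal in this class for $d\le3$. Finally, postponing the comparison with the parent breaks the lower bound: nested selection finds second-order stationary points in $\tilde O(\epsilon^{-3/2})$ evaluations.

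## 1 Introduction

Non-convex problems are often solved by a mixture of gradient steps and random search. Perturbed GD (PGD) [Jin *et al.*, 2019] adds a small mutation near saddle points, and finds an $\epsilon$-second-order stationary point in $\tilde O(\epsilon^{-2})$ iterations. Xue *et al.* [2021] added two more components of evolutionary algorithms (EAs), population and selection. For the resulting algorithm EGD, they obtained the same iteration bound with a smaller failure probability.

The exponent 2 is also that of GD, and that of the simplest evolution strategy [He, 2026]. On specially constructed discrete problems, hybrids of EAs and local search are known to be much faster than EAs [Nguyen and Sudholt, 2018]. For general smooth functions, we know of no such hybrid that improves the exponent using only isotropic mutation, constant gradient steps and selection.

This raises the question of whether EGD can be polynomially faster than both of its ingredients, and if so, what its best exponent is. In this paper, we prove three results.

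- **Upper bound.** EGD with one individual and randomly drawn parameters finds a first-order stationary point in $\tilde O(\epsilon^{-2+\theta_d/2})$ iterations. For $d=2,3,4,5$, the exponents of $1/\epsilon$ are $5/3$, $16/9$, $42/23$ and $106/57$. In high dimension, $\theta_d$ can be replaced by $\theta_n$ if the Hessian has fewer than $n$ large eigenvalues. For second-order stationary points, we prove the bound with $(2/3)^{d-1}$ in place of $\theta_d$.
- **Lower bound.** No elitist variant of EGD with local mutations has a better exponent, even if its parameters are chosen with full knowledge of the objective. For $d\ge3$, each ingredient alone needs $\Omega(\epsilon^{-2})$ iterations.
- **Nested selection.** If an offspring may evolve on its own before it is compared with its parent, the exponent drops to $3/2$ in every fixed dimension.

The speedup arises in valleys. A long mutation usually climbs a wall of the valley and would be rejected. A few gradient steps bring it back down, after which selection can detect whether it has advanced along the floor. This pays off when the Hessian spectrum has a gap, and $d$ eigenvalues spread over a wide range must leave one. Furthermore, the steepest remaining wall can be avoided by luck. Balancing these two effects gives $\theta_d$.

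## 2 Background

Let $\|\cdot\|$ be the Euclidean or spectral norm, $B(x,r)$ the ball with center $x$ and radius $r$, $[n]=\{1,\dots,n\}$, and $t^+=\max\{t,0\}$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_d$. The letter $c$ denotes positive absolute constants, while $c_d$, $C_d$ and $O_d(\cdot)$ may depend on $d$. The notation $\tilde O(\cdot)$ hides polylogarithmic factors. In bounds written as powers of $\epsilon$, all other parameters are fixed.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and the initial solution satisfies $f(x_0)-\inf f\le\Delta$.*

**Definition 1.** *A point $x$ is an $\epsilon$-first-order stationary point if $\|\nabla f(x)\|\le\epsilon$. It is an $\epsilon$-second-order stationary point if, in addition, $\lambda_d(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.*

**Definition 2.** *$\mathcal F_d$ is the class of all functions satisfying Assumption 1. For $1\le n<d$, $\mathcal F_n$ consists of those with $\lambda_n(\nabla^2f(x))\le\sqrt{\rho\epsilon}$ for all $x$.*

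For example, a function in $\mathcal F_d$ that depends on only $n-1$ linear features belongs to $\mathcal F_n$. We write

$$R=\sqrt{\epsilon/\rho},\qquad \kappa=\ell/\sqrt{\rho\epsilon},\qquad D=\Delta/(\epsilon R),$$

so that $D\kappa=\ell\Delta/\epsilon^2$. We assume $\kappa\ge4$. The length $R$ is the scale on which a quadratic model predicts the gradient to accuracy $\epsilon$.

### 2.1 Evolutionary Algorithms

The (1+1) evolution strategy finds an $\epsilon$-first-order stationary point in $O(d\ell\Delta/\epsilon^2)$ iterations, up to lower-order terms [He, 2026]. Its slow progress on ridges and ill-conditioned quadratics has been studied by Oyman *et al.* [1998] and Jägersküpper [2006]. Lucchi *et al.* [2021] bounded the probability that a single mutation leaves a saddle point. Comparisons of function values suffice for the rate $\tilde O(\epsilon^{-3/2})$ if they are used to estimate the Hessian [Wang *et al.*, 2026]. The algorithms in this paper build no such model and learn no search direction.

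### 2.2 Gradient Descent

Let $\mathrm{GD}^L(x)$ be the result of $L$ steps $x\leftarrow x-\nabla f(x)/\ell$. Each step decreases $f$ by at least $\|\nabla f(x)\|^2/(2\ell)$, and the resulting exponent 2 is tight [Cartis *et al.*, 2010]. Momentum gives $\tilde O(\epsilon^{-7/4})$ [Carmon *et al.*, 2017], and Hessians give $O(\epsilon^{-3/2})$ [Nesterov and Polyak, 2006]. Our concern is what blind mutation and selection can contribute in their place. Alternating long steps with short gradient steps goes back to the ravine method [Gelfand and Tsetlin, 1961]; see also Davis *et al.* [2024]. In those methods, the long steps are directed.

### 2.3 Evolutionary Gradient Descent

EGD runs GD on $N$ individuals. When all gradients are small, each individual $x$ produces $y=\mathrm{GD}^L(x+\xi)$, with $\xi$ uniform on $B(0,r)$. The offspring replaces $x$ if it is sufficiently better. Poor individuals may then be overwritten by the best one. We quote its guarantee only for comparison.

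**Theorem 1.** [Xue *et al.*, 2021] *Under Assumption 1 and with suitable parameters, EGD finds an $\epsilon$-second-order stationary point within $\tilde O(\ell\Delta/\epsilon^2)$ parallel iterations, with a failure probability bound that decreases geometrically in $N$.*

From now on, an *iteration* is one mutation or one gradient step of one individual. Our lower bound concerns the following class.

**Definition 3.** *An elitist scheme with cap $\bar r\in(0,\infty]$ stores a set of solutions, initially $\{x_0\}$. In each trial, it chooses a stored $x$, a strength $r\le\bar r$ and an integer $L\ge0$. It then draws $\xi$ uniformly from $B(0,r)$ and computes $y=\mathrm{GD}^L(x+\xi)$, at a cost of $L+1$ iterations. It may store $y$ only if $f(y)\le f(x)$. All choices may be random and may depend on $f$ and the history, but $(x,r,L)$ is fixed before $\xi$ is drawn.*

EGD started from $x_0$ is such a scheme, and one of its parallel iterations costs at most $2N$ of ours.

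## 3 The Algorithms

Algorithm 1, randomized EGD (REGD), is an elitist scheme with cap $R$ and a single individual. It mutates whether or not the gradient is small. Since the best $r$ and $L$ depend on the unknown local spectrum, it draws them afresh in each generation. It is a form of monotonic basin hopping [Leary, 2000] with truncated descents. Trying all scales is a familiar device [Luby *et al.*, 1993; Golovin *et al.*, 2020].

**Algorithm 1** REGD

**Parameter:** $J=\lceil2\log_2(10^3d\kappa)\rceil$

**Process:** Set $x=x_0$, and repeat the following generation.

1. Draw $r$ uniformly from $\{0\}\cup\{2^{-i}R:0\le i\le J\}$.
2. Draw $L\in\{1,2,4,\dots,2^J\}$ with probability proportional to $1/L$.
3. Draw $\xi$ uniformly from $B(0,r)$, and set $y=\mathrm{GD}^L(x+\xi)$.
4. If $f(y)\le f(x)$, set $x\leftarrow y$.

Algorithm 2 replaces the gradient steps by a smaller copy of the evolutionary process, as in hierarchical iterated local search [Hussin and Stützle, 2009]. A mutant that is worse than its parent can now reproduce, so this is not an elitist scheme.

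**Algorithm 2** $\mathrm{Nest}(k,y,r)$

**Parameter:** number $M$ of offspring, smallest strength $r_{\min}$

**Process:**

1. Evaluate $f(y)$. If $k=0$, return $y$.
2. For $s=r,r/2,r/4,\dots$, as long as $s>r_{\min}$, perform the following stage.
   - For $p\in[M]$, draw $\xi_p$ uniformly from $B(0,2s)$ and set $z_p=\mathrm{Nest}(k-1,y+\xi_p,s/200)$.
   - Replace $y$ by the best of $y,z_1,\dots,z_M$.
3. Return $y$.

## 4 Theoretical Analysis

In all proofs, we replace $f(x)$ by $f(Rx)/(\epsilon R)$. This makes $\epsilon=\rho=R=1$, $\ell=\kappa$ and $\Delta=D$. The learning rate is $\eta=1/\kappa$, and we write $\tau=\eta L$.

Let $b_0=0$ and $b_{k+1}=1-b_k/2$. Then $b_k=\frac23(1-(-\frac12)^k)\ge\frac12$ for $k\ge1$, and

$$1/\theta_k=b_1+\dots+b_k.$$

Let $\phi_d=(2/3)^{d-1}$. We have $\phi_d=\theta_d$ for $d\le3$, and $\phi_d\le\theta_d$ for all $d$.

### 4.1 Upper Bound

**Theorem 2.** *(i) If $f\in\mathcal F_n$, the solution of REGD becomes an $\epsilon$-first-order stationary point within an expected number of iterations*

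$$O\Big(d^4J^4\,\frac{\ell\Delta}{\epsilon^2}\,\kappa^{-\theta_n}+J^2\kappa\Big).$$

*(ii) If $f\in\mathcal F_d$ and $\epsilon$ is small enough that $\kappa^{\phi_d}>50J$, it becomes an $\epsilon$-second-order stationary point within an expected number of iterations*

$$O_d\Big(J^4\,\frac{\ell\Delta}{\epsilon^2}\,\kappa^{-\phi_d}+J^2\kappa\Big).$$

We will show that at every point, either some pair $(r,L)$ decreases $f$ quickly, or one run of GD finishes the task. The first lemma is the source of the exponent.

**Lemma 1.** *If $\mu_0\ge\dots\ge\mu_k=\mu_{k+1}>0$ and $S=(\mu_0/\mu_k)^{\theta_k}$, then*

$$\max_{j\in[k]}\frac{\mu_{j-1}}{\sqrt{\mu_j\mu_{j+1}}}\ge S.$$

*All $k$ ratios equal $S$ when $\mu_{j-1}/\mu_j=S^{b_{k+1-j}}$ for $j\in[k]$.*

*Proof.* Let $a_j=\ln(\mu_{j-1}/\mu_j)$, so that $a_{k+1}=0$. The $j$-th ratio has logarithm $a_j+a_{j+1}/2$. Since $b_j+b_{j-1}/2=1$,

$$\sum_{j=1}^kb_j(a_j+a_{j+1}/2)=\sum_{j=1}^ka_j=\ln(\mu_0/\mu_k).$$

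The weights are positive and sum to $1/\theta_k$, which gives the inequality. The equality case follows from the same recursion. □

Fix a point $x$, and let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. We use coordinates in which $H=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Let $\nu=(-\lambda_d)^+$, $q_i(t)=g_it+\lambda_it^2/2$ and $q(u)=\sum_iq_i(u_i)$. Define the best gain per gradient step,

$$\Gamma(x)=\max_{r,L}\frac1L\,\mathbb E\big[f(x)-f(\mathrm{GD}^L(x+\xi))\big]^+,$$

where $(r,L)$ ranges over the values in Algorithm 1. The pair $(0,1)$ gives

$$\Gamma(x)\ge\|g\|^2/(2\kappa).\tag{1}$$

The displacement $u_t=\mathrm{GD}^t(x+\xi)-x$ satisfies

$$u_{t+1}=u_t-\eta(g+Hu_t+e_t),\qquad\|e_t\|\le\|u_t\|^2/2.\tag{2}$$

We also use two facts about a uniform point $\xi$ of $B(0,r)\subset\mathbb R^d$:

$$\Pr(|\xi_i|\le tr)\ge t\quad(0\le t\le1),\qquad\Pr\big(|\xi_i|\ge r/(2d)\big)\ge1/2.\tag{3}$$

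The first holds because $|\xi_i|$ has a nonincreasing density. The second holds because the cap $\{\xi_i\ge tr\}$ contains a half-ball of radius $(1-t)r$, and $(1-t)^d\ge1-dt$.

The next lemma describes one trial. Part (b) adapts the "improve or localize" idea of Jin *et al.* [2019].

**Lemma 2.** *Suppose that $\|\xi\|\le r\le1$, $0<\tau\le1/25$ and $\tau\|g\|\le r/4$. Let $w_i=(1-\eta\lambda_i^+)^L$.*

*(a) If $\|u_t\|\le5r$ for all $t\le L$, then $f(x+u_L)-f(x)\le\sum_iw_iq_i(\xi_i)+230r^3$.*

*(b) Otherwise, $f(x+u_L)-f(x)\le-r^2/\tau+230r^3$.*

*Proof.* Let $t$ be the first index with $\|u_t\|>5r$ in case (b), and let $t=L$ in case (a). For $s<t$, we have $\|e_s\|\le12.5r^2$. Hence $\|u_t\|\le11r$ by Eq. (2), and $\sum_{s<t}\eta\|e_s\|^2/2\le4r^3$. As GD never increases $f$, Taylor's theorem gives

$$f(x+u_L)-f(x)\le q(u_t)+222r^3.$$

Consider coordinate $i$ at step $s$. Write $p=q_i'(u_{s,i})$ and $e=e_{s,i}$, so that the step is $\delta=-\eta(p+e)$. As $\lambda_i\le1/\eta$, the change of $q_i$ is at most $p\delta+\delta^2/(2\eta)=\eta(e^2-p^2)/2$. The identity $p^2=g_i^2+2\lambda_iq_i(u_{s,i})$ and $p^2\ge0$ give $p^2\ge2\lambda_i^+q_i(u_{s,i})$. Thus

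$$q_i(u_{s+1,i})\le(1-\eta\lambda_i^+)\,q_i(u_{s,i})+\eta e^2/2.\tag{4}$$

Iterating Eq. (4) and summing over $i$ proves (a).

For (b), the part of $u_t$ in the coordinates with $\lambda_i\ge0$ has norm at most $r+\tau\|g\|+12.5\tau r^2\le2r$. Hence the remaining part has moved by at least $2r$ since time 0. When $\lambda_i<0$, the change of $q_i$ in one step is at most

$$p\delta=-\delta^2/\eta-e\delta\le-\delta^2/(2\eta)+\eta e^2/2.$$

By the Cauchy–Schwarz inequality, the terms $\delta^2/(2\eta)$ of these coordinates sum to at least $2r^2/(\eta t)$. When $\lambda_i\ge0$, we use Eq. (4) and $(1-\eta\lambda_i)^t\lambda_i\le1/(\eta t)$. Together,

$$q(u_t)\le\|g\|r+\frac{r^2}{2\eta t}-\frac{2r^2}{\eta t}+4r^3\le-\frac{r^2}{\tau}+4r^3.\qquad\square$$

Let $\alpha=1/(24d)$. The following lemma gives the gain in a valley.

**Lemma 3.** *Let $f\in\mathcal F_n$, $m\in[d]$, $k=\min\{m,n\}$ and $\mu=\max\{\lambda_m,1\}$. If $|g_m|\ge a$ for some $a\in[\alpha,\alpha\mu]$, then*

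$$\Gamma(x)\ge\frac{c\,a^2}{d^2J\kappa}\Big(\frac\kappa\mu\Big)^{\theta_k}.$$

*Proof.* Let $\mu_0=\kappa$, $\mu_i=\max\{\lambda_i,\mu\}$ for $i\in[d]$, and $\mu_{d+1}=\mu$. Then $\mu_k=\mu_{k+1}=\mu$. By Lemma 1, some $j\in[k]$ satisfies

$$\Lambda:=\mu_{j-1}/\sqrt{\mu_j\mu_{j+1}}\ge(\kappa/\mu)^{\theta_k}.$$

If $\Lambda\le50J$, Eq. (1) proves the claim. Otherwise, choose powers of two $L$ and $r$ with

$$\frac J{\mu_{j-1}}\le\tau<\frac{2J}{\mu_{j-1}},\qquad\frac{a}{2\cdot10^4d\mu_{j+1}}<r\le\frac a{10^4d\mu_{j+1}}.$$

Since $\mu_{j-1}\ge\Lambda\mu$, we have $\tau\mu\le1/25$ and $w_m\ge1/2$. By the choice of $J$, both values occur in Algorithm 1. For $i<j$, we have $\lambda_i\ge\mu_{j-1}$, and so $w_i\lambda_i\le\kappa e^{-J}\le1$.

If $\tau\|g\|>r/4$, Eq. (1) gives $\Gamma(x)\ge ar/(8L)$. Otherwise, Lemma 2 applies. Let $p=\sqrt{\mu_{j+1}/\mu_j}$, and consider the event

$$|\xi_j|\le pr/2,\qquad|\xi_m|\ge r/(4d),\qquad g_m\xi_m\le0,\qquad\sum_{i\ne m}w_ig_i\xi_i\le0.$$

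The first condition is omitted if $j=m$, in which case $p=1$.

This event has probability at least $p/16$. Indeed, given $|\xi_j|\le r/2$ and its value, the other coordinates are uniform on a ball of radius at least $r/2$. So the first two conditions have probability at least $p/4$ by Eq. (3). Given all absolute values, the signs are independent and uniform, so the last two have conditional probability at least $1/4$.

On this event, the linear part of $\sum_iw_iq_i(\xi_i)$ is at most $-ar/(8d)$. The quadratic part is at most $\mu_{j+1}r^2$, because $w_i\lambda_i\le\mu_{j+1}$ for $i\ne j$ and $\mu_j\xi_j^2\le\mu_{j+1}r^2$. In case (a) of Lemma 2, $f$ therefore decreases by at least

$$ar/(8d)-231\mu_{j+1}r^2\ge ar/(16d).$$

The same holds in case (b), as $r^2/\tau\ge4ar$. Thus, in all cases,

$$\Gamma(x)\ge\frac{p\,a\,r}{256\,dL}\ge\frac{c\,a^2\Lambda}{d^2J\kappa}.\qquad\square$$

Negative curvature is handled as follows.

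**Lemma 4.** *(a) If $\|g\|\ge1$, then $\Gamma(x)\ge c\nu^2/(d^2\kappa)$.*

*(b) If $\nu\ge1/2$ and $\kappa^{\phi_d}>50J$, then $\Gamma(x)\ge c_d\,\kappa^{\phi_d-1}/J$.*

*Proof.* (a) By Eq. (1), we may assume $\nu\ge2\cdot10^4d$. Take $r=1$ and a power of two $L$ with $20d/\nu\le\tau<40d/\nu$, so that $\tau\le1/500$. It suffices to show $\Gamma(x)\ge1/(32\tau^2\kappa)$. This follows from Eq. (1) if $\tau\|g\|>1/4$.

Otherwise, $\beta:=(\|g\|+12.5)/\nu\le1/(4d)$. While $\|u_t\|\le5$, Eq. (2) gives

$$|u_{t+1,d}|-\beta\ge(1+\eta\nu)(|u_{t,d}|-\beta).$$

With probability at least $1/2$, we have $|\xi_d|\ge1/(2d)$. Case (a) of Lemma 2 would then imply $|u_{L,d}|\ge(1+\nu\tau)/(4d)>5$, a contradiction. So case (b) holds, and $f$ decreases by at least $1/\tau-230\ge1/(2\tau)$. Hence $\Gamma(x)\ge1/(4\tau^2\kappa)$.

(b) Let $\mu_0=\kappa$ and $\mu_i=\max\{\lambda_i,1\}$, so that $\mu_d=1$. Let $j\in[d]$ maximize

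$$\mu_{j-1}/\sqrt{\mu_j\cdots\mu_d},\tag{5}$$

and call the maximum $\Lambda$. Then $\ln\mu_{d-k}\le\ln\Lambda+\frac12\sum_{i=1}^{k-1}\ln\mu_{d-i}$ for $k\in[d]$. By induction, $\ln\mu_{d-k}\le(3/2)^{k-1}\ln\Lambda$, and so $\Lambda\ge\kappa^{\phi_d}$.

Take $r=2^{-14}$ and a power of two $L$ with $J/\mu_{j-1}\le\tau<2J/\mu_{j-1}\le1/25$. If $\tau\|g\|>r/4$, Eq. (1) gives $\Gamma(x)\ge c/L$. Otherwise, consider the event that

- $r/2\le|\xi_d|\le3r/4$;
- $|\xi_i|\le r/(4\sqrt d)$ for $i<j$, and $|\xi_i|\le r/(4\sqrt{d\mu_i})$ for $j\le i<d$;
- $\sum_iw_ig_i\xi_i\le0$.

The first two conditions define a centrally symmetric subset of $B(0,r)$. Comparing volumes, the event has probability at least $c_d/\sqrt{\mu_j\cdots\mu_d}$. On it,

$$\sum_iw_iq_i(\xi_i)\le-\frac{r^2}{16}+\frac{r^2}{32}+\frac{\kappa e^{-J}r^2}2\le-\frac{r^2}{40}.$$

As $230r^3\le r^2/70$, both cases of Lemma 2 give a decrease of at least $r^2/100$. Thus $\Gamma(x)\ge c_d/(L\sqrt{\mu_j\cdots\mu_d})\ge c_d\Lambda/(2J\kappa)$. □

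Let $\bar\nu=\max\{\nu,1\}$. We call $x$ *settled* if every $i\in[d]$ satisfies

$$|g_i|\le\alpha,\qquad\text{or}\qquad\lambda_i\ge J\bar\nu\ \text{ and }\ |g_i|\le\alpha\lambda_i.$$

**Lemma 5.** *If $x$ is settled, there is a power of two $L\le\kappa$ such that $y=\mathrm{GD}^L(x)$ satisfies $\|\nabla f(y)\|\le1$ and $\|y-x\|\le1/6$.*

*Proof.* Choose $L$ with $1/(2\bar\nu)<\tau\le1/\bar\nu$, and use Eq. (2) with $u_0=0$. For $t\le L$, we have $\|(I-\eta H)^t\|\le3$. Without the errors $e_s$, coordinate $i$ of $u_t$ would be bounded by $3\tau\alpha$ or by $|g_i|/\lambda_i$, hence by $3\alpha$. With $\delta=1/(6\sqrt d)$, induction gives

$$\|u_t\|\le3\alpha\sqrt d+3\delta^2/2\le\delta.$$

Furthermore,

$$\nabla f(y)=(I-\eta H)^Lg-\sum_{s<L}\eta H(I-\eta H)^{L-1-s}e_s+e_L.$$

Each coordinate of the first term is bounded by $3\alpha$, because $\kappa e^{-J/2}\le1$. Each coordinate of the second is bounded by $\delta^2$, because $\sum_{s<L}\eta|\lambda_i|(1-\eta\lambda_i)^s=|1-(1-\eta\lambda_i)^L|\le2$. Hence $\|\nabla f(y)\|\le\frac18+\frac1{36}+\frac1{72}<1$. □

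*Proof of Theorem 2.* (i) Let $S=\kappa^{\theta_n}$. We claim that every unsettled $x$ with $\|g\|>1$ satisfies

$$\Gamma(x)\ge\gamma:=cS/(d^4J^2\kappa).$$

Let $m$ be an index at which $x$ fails to be settled, so that $|g_m|>\alpha$. Note that $\theta_k$ decreases in $k$ and is at most 1. There are three cases.

1. If $\lambda_m\ge J\bar\nu$, then $|g_m|>\alpha\lambda_m$. Apply Lemma 3 with $a=\alpha\lambda_m$.
2. If $\lambda_m\le J$, apply Lemma 3 with $a=\alpha$.
3. If $J<\lambda_m<J\bar\nu$, then $\nu>1$. If $\nu>\sqrt S$, apply Lemma 4(a). Otherwise, note that $m\le n-1$, because $\lambda_m>1$, $\lambda_d<0$ and $f\in\mathcal F_n$. Since $1/\theta_n-1/2\ge1/\theta_{n-1}$,
$$(\kappa/\lambda_m)^{\theta_m}\ge\big(S^{1/\theta_n-1/2}/J\big)^{\theta_{n-1}}\ge S/J.$$
Apply Lemma 3 with $a=\alpha$.

A generation draws any given pair $(r,L)$ with probability at least $1/(2L(J+2))$. So it decreases $f$ by at least $\Gamma(x)/(2(J+2))$ in expectation. As the total decrease is at most $D$, the expected number of generations started at unsettled points before success is at most $2(J+2)D/\gamma$.

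By Lemma 5, a generation started at a settled point succeeds with probability at least $1/(2\kappa(J+2))$. The expected number of these generations is thus at most $2\kappa(J+2)$. Given the past, each generation has expected cost at most $J+2$. The expected total cost is at most $2(J+2)^2(D/\gamma+\kappa)$, which proves (i).

(ii) If $\nu\ge1/2$, use Lemma 4(b). If $\nu<1/2$ and $x$ is unsettled, case 1 or 2 applies with $n=d$, and neither uses $\|g\|>1$. If $\nu<1/2$ and $x$ is settled, the point $y$ of Lemma 5 has $\lambda_d(\nabla^2f(y))\ge-1/2-1/6$, so it is second-order stationary. The same count with $\gamma=c_d\kappa^{\phi_d-1}/J^2$ proves (ii). □

### 4.2 Lower Bound

**Theorem 3.** *Let $n\in[d]$, $D\ge7$, $\bar r\ge\epsilon/\ell$ and $K=\min\{\ell\bar r/\epsilon,\ \ell\Delta/\epsilon^2\}$. There is $f\in\mathcal F_n$ on which every elitist scheme with cap $\bar r$ needs at least*

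$$\frac1{1056}\cdot\frac{\ell\Delta}{\epsilon^2}\,K^{-\theta_n}$$

*iterations in expectation to store an $\epsilon$-first-order stationary point. In particular, $K=\kappa$ when $\bar r=R$.*

*Proof.* We construct a straight valley whose walls attain equality in Lemma 1. In normalized units, $K=\kappa r_*$, where $r_*=\min\{\bar r,D\}$. Let $S=K^{\theta_n}$, $\mu_0=\kappa/2$ and $\mu_{j-1}/\mu_j=S^{b_{n+1-j}}$ for $j\in[n+1]$. Then $\mu_n=\mu_{n+1}=1/(2r_*)$. Let $x_0=0$ and

$$f(x)=Q(x)-v(x_d),\qquad Q(x)=\frac12\sum_{i<n}\mu_ix_i^2.$$

Here $v(t)=2t$ for $t\le D/4$, $v'(D/4+s)=1+\cos s$ for $s\in[0,\pi]$, and $v$ is constant afterwards. Then $|v''|\le1$, $v''$ is 1-Lipschitz, and $\sup v=D/2+\pi\le D$. Thus $f\in\mathcal F_n$.

We measure progress by $\Phi(x)=Q(x)+v(x_d)$, which credits the scheme both for advancing and for climbing the walls. We have $\Phi(x_0)=0$, while $\|\nabla f(x)\|\le1$ implies $\Phi(x)\ge v(x_d)\ge D/2$. A trial from $x$ to $y$ increases the largest stored value of $\Phi$ by at most

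$$Z=[\Phi(y)-\Phi(x)]^+\,\mathbf 1\{f(y)\le f(x)\}.$$

Let $\delta_Q=Q(y)-Q(x)$ and $\delta_v=v(y_d)-v(x_d)$. If $Z>0$, then $-\delta_v<\delta_Q\le\delta_v$ and $Z\le2\delta_v$. So progress requires $Q(y)$ to fall in a short interval.

As $0\le v'\le2$, we have $\delta_v\le2|\xi_d|+4L/\kappa$. Every stored $x$ has $f(x)\le0$, and hence $v(x_d)\ge0$, so also $\delta_v\le D$. With $Y=\min\{4|\xi_d|,D\}$, it follows that $\delta_v\le\max\{Y,8L/\kappa\}$. Therefore

$$Z\le16L/\kappa+2Y\,\mathbf 1\{|\delta_Q|\le Y\},\qquad Y\le4r_*=2/\mu_n.\tag{6}$$

Let $j$ be the smallest index in $[n-1]$ with $\mu_j(L+1)\le\kappa/2$, or $j=n$ if there is none. Then $\mu_{j-1}(L+1)\ge\kappa/2$. For $j\le i<n$, we have $(1-\eta\mu_i)^L\ge1/2$. So coordinate $i$ contributes $\beta_i(x_i+\xi_i)^2$ to $Q(y)$, where $\beta_i\ge\mu_i/8$. We claim that, given the past,

$$\mathbb E\big[Y\,\mathbf 1\{|\delta_Q|\le Y\}\big]\le128/\sqrt{\mu_j\mu_{j+1}}.\tag{7}$$

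This is immediate if $r=0$ or $j=n$. Otherwise, let $V_k$ be the volume of the unit ball of $\mathbb R^k$, and recall that $V_{d-2}/(dV_d)=1/(2\pi)$.

*Case $j\le n-2$.* Fix all coordinates of $\xi$ except $\xi_j$ and $\xi_{j+1}$. The condition $|\delta_Q|\le Y$ confines these two to an elliptic annulus, or an ellipse, of area at most

$$2\pi Y/\sqrt{\beta_j\beta_{j+1}}\le16\pi Y/\sqrt{\mu_j\mu_{j+1}}.$$

We have $Y^2\le16\xi_d^2$, and the integral of $\xi_d^2$ over the $(d-2)$-dimensional ball of radius $r$ is $V_{d-2}r^d/d$. Dividing by $V_dr^d$ gives Eq. (7).

*Case $j=n-1$.* Fix all coordinates except $\xi_j$. The condition confines $\xi_j$ to a set of length at most

$$2\sqrt{2Y/\beta_j}\le12/\sqrt{\mu_j\mu_n}.$$

We have $Y\le4|\xi_d|$, and the integral of $|\xi_d|$ over the $(d-1)$-dimensional ball of radius $r$ is $2V_{d-2}r^d/d$. This gives Eq. (7) with the smaller constant $48/\pi$.

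By Lemma 1, $1/\sqrt{\mu_j\mu_{j+1}}=S/\mu_{j-1}\le2S(L+1)/\kappa$. Eqs. (6) and (7) now yield

$$\mathbb E[Z\mid\text{past},x,r,L]\le528\,S(L+1)/\kappa.$$

Let $T$ be the total cost until success, and assume $\mathbb E[T]<\infty$. Whether a trial takes place is decided before its mutation is drawn, so we can sum over trials. This gives $D/2\le528\,S\,\mathbb E[T]/\kappa$, as claimed. □

If $\bar r\le\Delta/(8\epsilon)$, the same bound holds up to a constant for merely *evaluating* a stationary point, with each trial charged in full. Indeed, in normalized units, $v$ rises by at most $2\bar r+4L/\kappa\le D/4+4T/\kappa$ during the last trial.

**Remark 1.** *Theorems 2 and 3 have the following consequences.*

*(1) For fixed $d$ and cap $R$, the optimal first-order complexity of elitist schemes is $\tilde\Theta(\epsilon^{-2+\theta_d/2})$. One individual attains it.*

*(2) Both ingredients are needed. Taking $\bar r=\epsilon/\ell$ shows that GD needs $\Omega(\ell\Delta/\epsilon^2)$ iterations, and the exponent 2 persists for all mutation strengths $O(\epsilon)$, such as those of PGD. For $d\ge3$, schemes with $L=0$ also need $\Omega(\ell\Delta/\epsilon^2)$ iterations, with any cap. To see this, take $Q=\kappa(x_1^2+x_2^2)/4$. The annulus estimate does not use the cap, and gives $\mathbb E[Z]\le512/\kappa$.*

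*(3) Since $\theta_d\le3/(2d)$, the worst-case speedup over GD with cap $R$ is bounded by a constant once $d\ge\ln\kappa$.*

*(4) Even without a cap, $\Omega(\epsilon^{-2+2\theta_d})$ iterations are needed. The saving in the exponent is thus $\Theta(1/d)$ in this case too.*

The second exponent $\phi_d$ also has an exact meaning. By the proof of Lemma 4(b), REGD leaves a point with zero gradient and $\lambda_d\le-\sqrt{\rho\epsilon}$ in $\tilde O_d(\kappa^{1-\phi_d})$ expected iterations, for small $\epsilon$. This is optimal.

**Proposition 1.** *If $D\ge16$, there is $f\in\mathcal F_d$ with $\nabla f(x_0)=0$ and $\lambda_d(\nabla^2f(x_0))=-2\sqrt{\rho\epsilon}$ on which every elitist scheme, with any cap, needs $c_d\kappa^{1-\phi_d}$ expected iterations to store a point other than $x_0$.*

*Proof.* Let $\Lambda=(\kappa/2)^{\phi_d}$, $\mu_d=1$ and $\mu_{d-k}=\Lambda^{(3/2)^{k-1}}$ for $k\in[d]$. Then $\mu_0=\kappa/2$, and every ratio in Eq. (5) equals $\Lambda$. Take $x_0=0$ and

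$$f(x)=\frac12\sum_{i<d}\mu_ix_i^2-v(x_d),\qquad v(t)=8(1-\cos(t/2)).$$

Note that $v(t)\le t^2$ and $|v'(t)|\le2|t|$. A trial from $x_0$ with $r=0$ returns $x_0$. Consider one with $r>0$ and $L+1\le\kappa/2$, and define $j$ as in the previous proof with $n=d$. Then $|y_d|\le er$. So $f(y)\le0$ requires $\mu_i\xi_i^2/8\le e^2r^2$ for all $j\le i<d$. This has probability at most

$$C_d/\sqrt{\mu_j\cdots\mu_d}=C_d\Lambda/\mu_{j-1}\le2C_d\Lambda(L+1)/\kappa.$$

With $C_d\ge1$, the last bound also holds trivially for $L+1>\kappa/2$. Summing over trials proves the claim. □

### 4.3 Nested Selection

Theorem 3 relies on each offspring being compared with its parent before it reproduces. We now show that the bound fails without this rule.

**Theorem 4.** *Let $f$ satisfy Assumption 1. Set $r_0=2^{-d-2}R$, $r_{\min}=r_0^2/(\kappa R)$, $P=\lceil\log_2(r_0/r_{\min})\rceil$ and $M=\lceil2\cdot400^d\ln(2P)\rceil$. Starting from $x_0$, repeat $x\leftarrow\mathrm{Nest}(d+1,x,r_0)$. Then an $\epsilon$-second-order stationary point is evaluated within an expected number of evaluations*

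$$O_d\Big(\big(1+\Delta\sqrt\rho/\epsilon^{3/2}\big)\log^{2d+2}\kappa\Big).$$

A call $\mathrm{Nest}(k,y,r)$ never returns a point worse than $y$. By induction on $k$, a stage with strength $s$ stays within $2.5s$ of its starting point, and the whole call stays within $5r$ of $y$. The next lemma says that each level of nesting removes one wall of a valley, however steep.

**Lemma 6.** *Let $r\le r_0$ and $\|y-z\|\le r$. Suppose that $f=Q+h$ on $B(z,6r)$, where $Q(w)=\frac12(w-z)^\top A(w-z)$, $0\preceq A\preceq\kappa I$ and $\mathrm{rank}\,A\le k$. Suppose that $\|\nabla h\|\le G$ on this ball, where $G\ge\kappa r_{\min}$. Then, with probability at least $1/2$, $\mathrm{Nest}(k,y,r)$ returns a point of value at most $f(z)+7Gr$, and evaluates a point of gradient norm at most $2^{k+1}G$.*

*Proof.* We use induction on $k$. If $A=0$ or $r\le r_{\min}$, the input $y$ already has both properties. Otherwise, let $\lambda$ be the smallest positive eigenvalue of $A$, with unit eigenvector $v$, and let $F=z+\ker A$ be the floor of the valley.

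Consider a stage with strength $s$ whose starting point $y$ satisfies $\mathrm{dist}(y,F)\le s$. This holds in the first stage. Let $z_s$ be the projection of $y$ onto $F$. Summing over earlier stages gives $\|z_s-z\|\le\|y-z\|\le6r-5s$.

On $B(z_s,6s/200)$, move the term $\frac\lambda2\langle v,w-z_s\rangle^2$ from $Q$ to $h$. The hypotheses on $f$ then hold at $z_s$, with rank at most $k-1$, radius $s/200$ and

$$G'=G+0.03\lambda s.$$

Each mutant lands in $B(z_s,s/200)$ with probability $400^{-d}$, and its recursive call then succeeds with probability at least $1/2$. So some offspring succeeds, except with probability $1/(2P)$. In that event, the new solution $y'$ satisfies

$$f(y')\le h(z_s)+7G's/200.\tag{8}$$

If $G\ge0.03\lambda s$, then $G'\le2G$. The successful call has evaluated a point of gradient norm at most $2^kG'\le2^{k+1}G$. As $h(z_s)\le f(z)+6Gr$, Eq. (8) gives $f(y')\le f(z)+7Gr$. Later stages cannot increase $f$, so both conclusions hold.

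If $G<0.03\lambda s$, we use $\|y'-z_s\|\le3.5s$ in Eq. (8) to get

$$Q(y')\le3.5Gs+7G's/200\le\lambda s^2/8.$$

Thus $\mathrm{dist}(y',F)\le s/2$, and the argument continues in the next stage.

If the second case occurs in every stage, the output is within $r_{\min}$ of $F$. Its gradient norm is then at most $\kappa r_{\min}+G\le2G$, and its value is at most $f(z)+6Gr+\kappa r_{\min}^2/2\le f(z)+7Gr$. A union bound over at most $P$ stages completes the proof. □

*Proof of Theorem 4.* Consider the first stage of a call from $x$, which has $s=r_0$. Let $u$ minimize the quadratic model $q$ over $B(0,s)$. By the trust-region optimality conditions [Moré and Sorensen, 1983], there is $\sigma\ge0$ with

$$g+Hu=-\sigma u,\qquad H+\sigma I\succeq0,\qquad\sigma(s-\|u\|)=0.$$

Hence $q(u)=-\frac12u^\top(H+\sigma I)u-\frac\sigma2\|u\|^2\le-\sigma s^2/2$.

Let $z=x+u$, and let $A$ be the positive part of $H$, so that $\|H-A\|\le\sigma$. On $B(z,6s/200)$, the remainder $h=f-Q$ satisfies

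$$\|\nabla h\|\le\sigma s+0.03\sigma s+(1.03s)^2/2\le G:=2\sigma s+s^2.$$

Also, $G\ge s^2=\kappa r_{\min}$. As above, with probability at least $1/2$, some mutant lands in $B(z,s/200)$ and its call satisfies Lemma 6 with $k=d$. In that event, there are two cases.

- If $\sigma\ge s$, then $f$ decreases by at least $\sigma s^2/2-s^3/6-7Gs/200\ge s^3/5$.
- If $\sigma<s$, a point of gradient norm at most $3\cdot2^{d+1}s^2\le1$ is evaluated within $2s$ of $x$. Its Hessian has smallest eigenvalue at least $-3s\ge-1$, so it is second-order stationary.

The first case occurs at most $5D/s^3$ times. So the expected number of calls is at most $2(5D/s^3+1)$. Each call makes at most $2(PM)^{d+1}=O_d(\log^{2d+2}\kappa)$ evaluations. □

All mutation strengths in Theorem 4 are below $R$. Thus, for every fixed $d\ge2$, nested selection is polynomially faster in the worst case than every elitist scheme with the same cap.

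## 5 Conclusion

In this paper, we show that mutation and selection can improve the exponent of GD. With elitist selection and local mutations, the optimal exponent for first-order stationarity is exactly $2-\theta_d/2$, and a population does not improve it. Nested selection reaches $3/2$, the exponent of cubic regularization, although its constants grow rapidly with $d$. The results are asymptotic, and we report no experiments.

Two gaps remain. For second-order stationarity and $d\ge4$, we only place the optimal elitist exponent between $2-\theta_d/2$ and $2-\phi_d/2$. Proposition 1 shows that the larger cost can occur at one saddle point, but not that it can be forced repeatedly. For uncapped mutations, we only place the first-order exponent between $2-2\theta_d$ and $2-\theta_d/2$.

## References

[Carmon *et al.*, 2017] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. In *ICML*, 2017.

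[Cartis *et al.*, 2010] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, 20(6), 2010.

[Davis *et al.*, 2024] D. Davis, D. Drusvyatskiy, and L. Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. *arXiv:2409.19791*, 2024.

[Gelfand and Tsetlin, 1961] I. M. Gelfand and M. L. Tsetlin. The principle of nonlocal search in automatic optimization systems. *Doklady Akademii Nauk SSSR*, 137, 1961.

[Golovin *et al.*, 2020] D. Golovin, J. Karro, G. Kochanski, C. Lee, X. Song, and Q. Zhang. Gradientless descent: High-dimensional zeroth-order optimization. In *ICLR*, 2020.

[He, 2026] X. He. On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. *arXiv:2612.24510*, 2026.

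[Hussin and Stützle, 2009] M. S. Hussin and T. Stützle. Hierarchical iterated local search for the quadratic assignment problem. In *Hybrid Metaheuristics*, 2009.

[Jägersküpper, 2006] J. Jägersküpper. *Probabilistic Analysis of Evolution Strategies Using Isotropic Mutations*. PhD thesis, Universität Dortmund, 2006.

[Jin *et al.*, 2019] C. Jin, P. Netrapalli, R. Ge, S. M. Kakade, and M. I. Jordan. On nonconvex optimization for machine learning: Gradients, stochasticity, and saddle points. *arXiv:1902.04811*, 2019.

[Leary, 2000] R. H. Leary. Global optimization on funneling landscapes. *Journal of Global Optimization*, 18(4), 2000.

[Luby *et al.*, 1993] M. Luby, A. Sinclair, and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4), 1993.

[Lucchi *et al.*, 2021] A. Lucchi, A. Orvieto, and A. Solomou. On the second-order convergence properties of random search methods. *arXiv:2110.13265*, 2021.

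[Moré and Sorensen, 1983] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 4(3), 1983.

[Nesterov and Polyak, 2006] Y. Nesterov and B. T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 108(1), 2006.

[Nguyen and Sudholt, 2018] P. T. H. Nguyen and D. Sudholt. Memetic algorithms beat evolutionary algorithms on the class of hurdle problems. *arXiv:1804.06173*, 2018.

[Oyman *et al.*, 1998] A. I. Oyman, H.-G. Beyer, and H.-P. Schwefel. Where elitists start limping: Evolution strategies at ridge functions. In *PPSN*, 1998.

[Wang *et al.*, 2026] H. Wang, C. Zhang, X. Tao, Y. Zhang, and T. Li. Finding stationary points by comparisons. *arXiv:2606.27082*, 2026.

[Xue *et al.*, 2021] K. Xue, C. Qian, L. Xu, and X. Fei. Evolutionary gradient descent for non-convex optimization. In *IJCAI*, 2021.
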